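# Permanent memory and limited information storage in heterogeneous chains of cooperative dendritic spines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a row of dendritic spines can remember if every spine has four ordered states, cooperates only with its two nearest neighbors, and has all its transition rates between a fixed $\delta>0$ and 1. The rates are constant in time but may differ between spines. For small enough $\delta$ we give a finite list of spine types from which one can assemble, for every $T$, a chain of $O((\ln T)^8)$ spines that keeps one bit for time $T$. A suitable infinite chain of the same types has two distinct stationary distributions. Thus Gray's uniqueness theorem for periodic two-state chains does not extend to heterogeneous four-state chains. Conversely, every cooperative nearest-neighbor chain of $N$ spines, with a fixed number of ordered states and rates in $[\delta,1]$, retains at most $O(N\ln\ln T/\ln T)$ nats after time $T$. The optimal number of spines per stored bit therefore lies between two powers of $\ln T$. Our chains are specially designed and the constants are enormous. Whether chains of identical spines can remember forever is not decided here.

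## 1. Introduction.

Memories outlast the fluctuations of the synapses that hold them. Models of independent synapses explain this by very slow internal transitions (Fusi et al 2005; Benna and Fusi 2016). If all transition rates are bounded below, $N$ independent synapses forget in a time of order $\ln N$. Another proposal is that neighboring synapses stabilize each other (Govindarajan et al 2006).

Karbowski and Urban (2024) studied this proposal in a chain of four-state spines with nearest-neighbor Glauber dynamics and broken detailed balance. Using a pair approximation, they found that memory time rises steeply at strong positive cooperativity, while information gain declines. They also raised the question of heterogeneous interactions. Their work leads to two questions of principle. Can cooperation between nearest neighbors, at a fixed noise level, produce a memory of unlimited duration? And must such cooperation cost information?

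Existing results suggest a negative answer to the first question. Gray (1982) proved that a cooperative nearest-neighbor chain with two states and positive, spatially periodic rates has a unique stationary distribution. Further classes of forgetful systems have been found recently (Głuchowski and Menz 2026; Marcovici and Taati 2026). Ordered multi-state rules can erase islands of errors, but noise can defeat this mechanism (Gács and Törmä 2018). Driven ferromagnetic chains remember for a long but finite time (Stahl and Lake 2026). The known permanent one-dimensional memories use resources that a row of spines lacks. The rule of Cirel'son (1978) follows a program in time as well as in space. The automaton of Gács (2001) is homogeneous, but it is not cooperative and needs a huge alphabet divided into separate registers.

We show that both questions have a positive answer for heterogeneous chains. Four ordered states, cooperative nearest-neighbor rates and a static pattern of spine types suffice for a permanent memory (Theorem 1). On the other hand, in every cooperative nearest-neighbor chain with ordered states and bounded positive rates, the information retained per spine tends to zero with the storage time (Theorem 2).

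We follow Cirel'son and Gács in building a hierarchy, in which each noisy chain simulates a less noisy one. The new difficulty is that a single ordered variable has no room for a clock or for registers that pass each other. We store each simulated state as the position of a domain wall, and transmit it through the frequency of random pulses. Frequencies are compared only by orders of magnitude, so no timing has to be accurate.

## 2. Model of cooperative spines and main results.

### 2.1. States and stochastic dynamics.

Spine $i\in\{1,\dots,N\}$ has a state $s_i\in\{0,\dots,q-1\}$, ordered by size. The morphological model has $q=4$. Spine $i$ jumps from $s$ to $s'$ at a time-independent rate $w^{(i)}_{s',s}(s_{i-1},s_{i+1})$. We call the table $w^{(i)}$ the *type* of the spine. The two end spines ignore their missing neighbors. We always assume

$$\delta\le w^{(i)}_{s',s}(l,r)\le 1\qquad(s'\ne s).\tag{1}$$

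A type is *cooperative* (attractive) if, whenever $(l,s,r)\le(\tilde l,\tilde s,\tilde r)$ coordinatewise,

$$\sum_{s'\ge k}w_{s',s}(l,r)\le\sum_{s'\ge k}w_{s',\tilde s}(\tilde l,\tilde r)\quad(k>\tilde s),\qquad \sum_{s'\le k}w_{s',s}(l,r)\ge\sum_{s'\le k}w_{s',\tilde s}(\tilde l,\tilde r)\quad(k<s).\tag{2}$$

For $s=\tilde s$ this says that larger neighbors favor growth, as for $\gamma>0$ in Karbowski and Urban (2024). Condition (2) also requires monotonicity in the spine's own state, which their fitted rates do not quite satisfy. It holds whenever the dynamics is generated by Poisson clocks that apply nondecreasing maps $s_i\mapsto f(s_{i-1},s_i,s_{i+1})$.

### 2.2. Memory time and stored information.

Let $P^3$ and $P^0$ denote the four-state process started with all spines in state 3 and in state 0.

**Theorem 1.** *For every $\eta>0$ there are $\delta>0$, $C<\infty$ and a finite list of cooperative four-state types satisfying (1), with the following property. For every $T\ge16$ there is a chain of at most $C(\ln T)^8$ spines of these types, in which at least a fraction $1-\eta$ of the spines $i$ satisfy*

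$$P^3\big(s_i(t)\ge2\big)\ge1-\eta,\qquad P^0\big(s_i(t)\le1\big)\ge1-\eta\tag{3}$$

*for all $t\le T$. There is also a chain on $\mathbb Z$ of these types in which spine 0 satisfies (3) for all $t\ge0$. For $\eta<1/2$ it has at least two stationary distributions.*

Following Goldfeld et al (2018), we measure stored information by the mutual information between the initial and the present configuration.

**Theorem 2.** *For every cooperative chain of $N$ spines with $q$ states satisfying (1), every initial distribution and every $T\ge16$,*

$$I\big(s(0);s(T)\big)\le C(q,\delta)\,N\,\frac{\ln\ln T}{\ln T}.\tag{4}$$

Sections 3–5 and Appendix A prove Theorem 1. Section 6 is independent of them and proves Theorem 2.

## 3. Reduction of spine dynamics to a hierarchy of ladders.

### 3.1. Ladders and marks.

A *ladder* is a finite row of sites with states in $\{-17,\dots,17\}$. The missing neighbor on the far left is given the state $-9$, and the one on the far right the state $9$. For $-16\le e\le17$, *edge* $e$ of a site joins its states $e-1$ and $e$. Each edge has two attributes:

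- a *condition* $\phi_e(L,R)$, which is a nondecreasing Boolean function of the states of the left and right neighbors;
- a *class* in $\{1,\dots,J,\infty\}$, where $J=500$. Edges of class $\infty$ are *solid*.

Informally, a site is driven up across an edge when the condition is true, and down when it is false. It can also leak against this drive, the more rarely the higher the class.

We will only need lower bounds on states. At each step $t\in\mathbb Z$ an edge may carry a *fall mark*, and an edge of finite class may carry a *rise mark*. A fall mark on a solid edge is a *fault*. An edge is *good* for a configuration $y$ at step $t$ if its condition holds in $y$ and it has no fall mark. By convention $\phi_{-17}$ is true and edge $-17$ is always good.

Call $y$ *stable* if edge $y_i$ of every site $i$ is good. Let $y_i^+$ be the largest of the following values:

- $y_i$;
- $y_i+1$, if edge $y_i+1$ is good;
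- $y_i+2$, if edge $y_i+1$ has a rise mark and edge $y_i+2$ is good.

The maximum of two stable configurations is stable, and $y\mapsto y^+$ is nondecreasing. The *lower process* is defined by

$$X(0)\equiv17,\qquad Y(t)=\text{the largest stable configuration}\le X(t),\qquad X(t+1)=Y(t)^+ .$$

States of sites always refer to $Y$. We use two consequences of the definition repeatedly. Lower bounds on a group of sites persist as long as they make each other's edges good. A lower bound climbs by one per step through good edges.

For a large even integer $n$ put $n_j=n^{10^j}$. Random marks have *quality* $n$ if the following hold.

**(M1)** Absence of a fall mark and presence of a rise mark are increasing events of a family of independent Poisson processes, each ordered by inclusion or by reverse inclusion.

**(M2)** Two families of marks are independent if their sets of (site, step) pairs are at distance at least 4 in the maximum norm.

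**(M3)** On an edge of class $j\le J$, a fall mark has probability at most $e^{-n_j}$ and a rise mark has probability at least $\exp(-n_j^8)$. A fault has probability at most $e^{-n_{2J+1}}$.

By the Harris inequality, increasing events as in (M1) are positively correlated (Last and Penrose 2018, Theorem 20.4).

The *mirror image* of a ladder reverses the order of the sites and negates the states. Edge $e$ becomes edge $1-e$, with the same class and with condition "not $\phi_e(-R,-L)$". Upper bounds will follow by applying our results to mirror images.

### 3.2. Conditions as comparisons of frequencies.

A site is *admissible* if it has the following data. For each *channel* $c\in\{1,2,3,4\}$ there are a nondecreasing function $a_c(L)$ and a nonincreasing function $b_c(R)$ with values in $\{4,\dots,J\}$. All values in a channel are smaller than all values in the next channel. Each edge has a channel $c$ and two *caps* $k,k'\in\{3,\dots,J\}$, such that for all $L,R$

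$$u:=\max(b_c(R),k)\ \ne\ d:=\max(a_c(L),k'),\qquad \phi_e(L,R)\iff u<d.\tag{5}$$

**Lemma 1.** *Suppose there are four nondecreasing Boolean functions $G_c(L,R)$ such that each condition of a site has the form $G_c\wedge[L\ge j]$ or $G_c\vee[R\ge j]$, with $|j|\le17$. Then the site is admissible.*

*Proof.* Fix $c$. Let $\rho(L)$ be the least $R$ for which $G_c(L,R)$ holds, or 18 if there is none. Put $b(R)=-R$ and $a(L)=-\rho(L)+(L+18)/36$. Then $a$ is strictly increasing, $a\neq b$, and $G_c$ holds exactly when $b<a$.

For $G_c\wedge[L\ge j]$ take $k=a(j)-1/72$. For $G_c\vee[R\ge j]$ take $k'=b(j)+1/72$. At most 104 real numbers occur in each channel. Replace them by integers in the same order, starting from 4 and proceeding channel by channel. Set unused caps equal to 3. ∎

### 3.3. Expansion of a ladder.

Let $\mathcal L'$ be a ladder of admissible sites, and let $m$ be an even integer with $n_{3J+1}\le m\le e^n$. For an edge $e$ of $\mathcal L'$ put

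$$m_e=n_{J+j}\ \text{ if its class is }j\le J,\qquad m_e=m\ \text{ if it is solid},\qquad D_e=m_e^7 .$$

An *$(n,m)$-expansion* $\mathcal L$ of $\mathcal L'$ replaces each site $i$ by a *block*. The block consists of a *left end*, numbered 0, a *track*, numbered from 1, and a *right end*.

The track is divided from left to right into *zones* $e=-16,\dots,17$. Zone $e$ has length $D_e$ if edge $e$ has finite class, and any length in $[D_e,nD_e]$ if it is solid. A block therefore has at most $M=35nm^7$ sites. Let $\mathrm{top}(e)$ be the last site of zone $e$, and put

$$\mathrm{firm}(e)=\mathrm{top}(e)-D_e/8,\qquad \mathrm{weak}(e)=\mathrm{top}(e)-D_e/4 .$$

For $e=-17$ all three positions are 0. A middle site of each zone is its *display site*. The track sites in one residue class modulo $\ell=m^3$ are *anchors*. Let $\chi=1$ at anchors and $\chi=0$ elsewhere.

A track site inherits $c,k,k'$ from the edge of $\mathcal L'$ that its zone represents. Put

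$$\begin{aligned}V&=[R\ge-3]\vee\big([L\ge4]\wedge([L\ge10-c]\vee[R\ge c-9])\big),\\ U&=[L\ge4]\wedge\big([R\ge-3]\vee([L\ge10-c]\wedge[R\ge c-9])\big).\end{aligned}$$

The edges of the track site are as follows. The right half of the table is the mirror image of the left half.

| Edge $j$ | Condition | Class | Condition of edge $1-j$ | Class |
|---|---|---|---|---|
| 1 | $V$ | $\infty$ | $U$ | $\infty$ |
| 2 | true | 2 | false | 2 |
| 3 | $V\wedge[L\ge3]$; $V$ at anchors | $\infty$ | $U\vee[R\ge-2]$; $U$ at anchors | $\infty$ |
| 4 | $V\wedge[L\ge4-\chi]$ | $\infty$ | $U\vee[R\ge\chi-3]$ | $\infty$ |
| 5 | $[L\ge4-\chi]$ | $k'$ | $[R\ge\chi-3]$ | $k$ |
| 6, 7, 8, 9 | $V\wedge[L\ge j]$ | $\infty$ | $U\vee[R\ge1-j]$ | $\infty$ |
| 10, 12, 14, 16 | $[R\ge j]$ | see below | $[L\ge1-j]$ | see below |
| 11, 13, 15, 17 | true | 1 | false | 1 |

At a left end, the edges up to 5 are solid and true. For $h=1,\dots,4$, its edge $10-h$ is solid with condition $[L\ge-7-2h]$. Its edges from 10 upward are as in the table. A right end is the mirror image of a left end.

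The edges $8+2h$ and $-7-2h$ in block $i$ are solid, with the following exceptions. Superscripts refer to the neighbors of site $i$ in $\mathcal L'$, when they exist.

- Edge $8+2h$ has class $b_h^{(i-1)}(e)$ at the display site of zone $e$, and class $b_h^{(i-1)}(-17)$ at the left end.
- Edge $-7-2h$ has class $a_h^{(i+1)}(e-1)$ at the display site of zone $e$, and class $a_h^{(i+1)}(17)$ at the right end.

Finally, we add a single right end before the first block, using the classes $a_h(-9)$ of the first site. We add a single left end after the last block, using the classes $b_h(9)$ of the last site. These two sites serve as the missing neighboring blocks.

Every site of $\mathcal L$ is admissible, by Lemma 1 with the functions true, false, $V$ and $U$. **Expansion can therefore be repeated without enlarging the set of site types.** The mirror image of $\mathcal L$ is an expansion of the mirror image of $\mathcal L'$, with the roles of $a,b$ and of $k,k'$ exchanged.

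The design is easiest to read as follows. At rest a block has sites in state 9 followed by sites in state $-9$, and the wall between them encodes the simulated state. States above 9 are pulses, which start at display sites and travel left. In the next block they continue as the states $-8,\dots,-5$ and push that block's wall to the right. Mirror pulses push walls to the left. By (5), the more frequent push has the direction prescribed by $\phi_e$. The states 2, 3, 4 and their negatives count anchors. This lets a wall recognize a short domain created by a fault and erase it.

### 3.4. The two simulation steps.

Put $\tau_j=2^{n_j^9}$, $H=\tau_2^2$ and $W=\tau_J^4/2$. *Window* $t'$ consists of the steps $t'W\le t<(t'+1)W$.

The *wall* $z_i(t)$ is the largest $x\le\mathrm{top}(17)$ such that the sites $0,\dots,x$ of block $i$ are all at least 4 at step $t$, or $-1$ if there is none. Put $z_i(-1)=\mathrm{top}(17)$. A fault in block $i$ at step $f\ge0$ affects the steps $f,\dots,f+H-1$. Maximal runs of affected steps are the *bursts* of the block. Outside bursts $z_i\ge0$. Let $\bar z_i(t)$ be the value of $z_i$ at the last step $\le t$ that is outside the bursts.

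**Proposition 1.** *Let $n$ exceed an absolute constant, and let $\mathcal L$ be an $(n,m)$-expansion of $\mathcal L'$. Marks of quality $n$ on $\mathcal L$ determine marks of quality $n_J$ on $\mathcal L'$, whose faults have probability at most $e^{-m}$. If the lower process of $\mathcal L'$ has $Y'_i(t')=e>-17$, then $\bar z_i\ge\mathrm{weak}(e)$ throughout window $t'$.*

**Proposition 2.** *For each large $n$ there are $\delta>0$ and a finite list of cooperative four-state types satisfying (1), with the following property. Every ladder $\mathcal L$ that is an expansion can be represented by a chain of these types. The chain has a block of at most $C(n)$ spines for each site, and single spines between the blocks and at its two ends. Each block has a central part containing all but a fraction $O(1/n)$ of its spines.*

*The clocks of the chain determine marks of quality $n$ on $\mathcal L$, with steps of a fixed duration at least 1. Under $P^3$, if $Y_i(t)\ge4$, then the central spines of block $i$ are at least 2 throughout step $t$. The same holds for the mirror image of $\mathcal L$ and the reversed chain with states $3-s$.*

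Proposition 2 is proved in Appendix A.

## 4. Derivation of error suppression: proof of Proposition 1.

Fix a site $i$ of $\mathcal L'$ and a window. *Nearby* means in the blocks $i-1,i,i+1$. We write $z$ for $z_i$. Since $m\le e^n$, any fixed power of $M$ is negligible compared with $e^{n_1}$ and with $\tau_1$.

The window is *regular for* an edge $e$ of site $i$ if the following hold over this window and the previous one.

**(R1)** Every nearby edge of class $j\in\{1,2\}$ has a rise mark in any $\tau_j$ consecutive steps.

**(R2)** For $1\le j\le J$, any $\tau_j^4$ consecutive steps contain fewer than $m_e$ nearby fall marks of class greater than $j$.

**(R3)** If $e$ is not solid, there are no nearby faults.

By (R2) with $j=J$, there are in any case fewer than $m$ nearby faults. Sections 4.1–4.3 are deterministic, apart from the probability bounds in Section 4.3, and assume regularity.

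### 4.1. Repair of faults.

A *lull* is a run of $M^2\tau_1$ steps without nearby fall marks of class at least 2. By (R2), any $\tau_1^2$ consecutive steps contain a lull.

**Lemma 2.** *At the end of a lull the following hold.*

*(a) All nearby sites are at least $-9$.*

*(b) If a track site $x$ stayed at least 1, the sites of its block in $[x-\ell,x)$ are at least $-3$. This persists while $x$ stays at least 1 and the block has no fault.*

*(c) If the track sites $x-2\ell,\dots,x+1$ stayed at least 1, then $x$ is at least 5. This persists until the block has a fault or edge 5 of $x$ has a fall mark.*

*(d) If the sites $0,\dots,p$ of block $i$ or $i+1$ stayed at least 1, where $p\le\mathrm{top}(17)$, they are at least 9.*

*Proof.* (a) Left ends climb to 5 unconditionally. A site whose left neighbor is at least $-9$ reaches $-9$ using at most four rise marks of class 1. By (R1) this takes at most $5M\tau_1$ steps for a whole block. The remaining claims need only $O(M)$ further steps.

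(b) Go left from $x$. The sites before the first anchor climb to $-2$. That anchor, and the sites before the second anchor, climb to $-3$. These bounds rest on solid edges whose conditions follow from the bound on the right neighbor.

(c) Condition $V$ holds at $x-2\ell,\dots,x$, because $R\ge-3$. The first anchor among these sites and its successors climb to 3. The second anchor, which lies to the left of $x$, and its successors climb to 4. Then $x$ climbs to 5. These bounds support each other, and only the last rests on an edge that is not solid.

(d) By (a) the left end climbs to 9. A track site that is at least 1 and has $L\ge9$ has all its conditions up to edge 9 true, so it climbs to 9 as well. ∎

**Lemma 3.** *Suppose $z\ge p$ at the last step before a burst, and the first step after the burst lies in the window. Then $z\ge p-5m^5$ at that step.*

*Proof.* We may assume $p>5m^5$. A site in $[0,p]$ is a *survivor* as long as it has stayed at least 1 since the burst began. Otherwise it has *died*. A step is *turbulent* if it lies in $[f,f+\tau_1^2]$ for some fault step $f$ of the burst.

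Edge 2 always has a true condition. A site can therefore die at step $t$ only if its edge 2 has a fall mark at $t-1$ or $t$. By (R2), fewer than $m^2$ sites die in turbulent steps.

Suppose $x$ dies at a step that is not turbulent. Then $V$ is false at $x$, so its right neighbor is at most $-4$. A lull has occurred since the last fault. By Lemma 2(b), there is no survivor in $(x,x+\ell]$.

In fact there is no survivor to the right of $x$ at all. Otherwise the $\ell$ sites just to the left of the nearest one would be dead. By the previous paragraph they would all have died in turbulent steps, although $\ell>m^2$. Hence *a dead site to the left of a survivor died in a turbulent step*.

We now count the dead sites $x$. At most $(4\ell+1)m^2$ of them satisfy $x\le2\ell$ or lie within $2\ell$ of a turbulent death. For any other $x$, let $f$ be the last fault step before its death. Fewer than $m$ such sites are the rightmost survivor at step $f+\tau_1^2$.

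For each remaining $x$, all of $x-2\ell,\dots,x+1$ survive until step $f+\tau_1^2$, and hence through a lull. By Lemma 2(c), edge 5 of $x$ receives a fall mark before or when $x$ dies. The burst lasts at most $mH$ steps, so (R2) with $j=2$ allows fewer than $m$ such marks. Altogether fewer than $5m^5$ sites die, up to and including the first step after the burst.

Let $x^*$ be the rightmost survivor at that step. Gaps between survivors are shorter than $\ell$. So after the last turbulent step, all sites up to $x^*$ are at least $-3$, by Lemma 2(b).

At a track site $x<x^*$ both $U$ and $V$ then hold as soon as its left neighbor is at least 4. The site climbs to $-2$, passes edge $-1$ with a rise mark, and climbs to 4, where it stays. By (R1) and (R2) this takes at most $2\tau_2$ steps. Since $2M\tau_2+\tau_1^2<H$, the wall reaches $x^*-1$ in time. ∎

### 4.2. Retreat of a wall.

Fix states $L,R$ for the neighbors of site $i$, and assume that

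$$\bar z_{i-1}\ge\mathrm{weak}(L),\qquad \bar z_{i+1}\ge\mathrm{weak}(R).\tag{6}$$

A missing neighbor has $L=-9$ or $R=9$, and nothing is assumed about it. Assumption (6) will be justified in Section 4.4.

**Lemma 4.** *Let $\phi_e(L,R)$ be true, let $u<d$ be as in (5), and let the window be regular for $e$.*

*(a) Let $p$ lie in zone $e$. Suppose that at some step outside the bursts of blocks $i-1$ and $i$, the sites $0,\dots,p$ of block $i$ are at least 9 and all of block $i-1$ is at least $-9$. Then $z\ge p$ until the next nearby fall mark of class greater than $u$.*

*(b) Suppose $\bar z\ge p$ at some step, where $\mathrm{firm}(e)\le p\le\mathrm{top}(e)$. Then $\bar z\ge p-D_e/8$ during the next $\tau_u^3$ steps, as far as they lie in the window.*

*Proof.* (a) If $d=k'$, keep the bound 5 at $p$ and the bound 4 to its left. The only edge involved that is not solid has class $d$.

If $d=a_c(L)$, keep the bound $-7-2c$ on the sites of block $i-1$ beyond $\mathrm{weak}(L)$. It is supported from the left by (6), or by the boundary value $-9$. Its edges are solid or have class at least $a_c(L)$. It supports in turn the bound $10-c$ on the sites $0,\dots,p$ of block $i$, which rests on solid edges. Indeed, $V$ holds to the left of $p$ because $R\ge-3$, and at $p$ because $L\ge10-c$.

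(b) We first bound the loss in one step. Suppose $z(t-1)\ge p'$ and the block has no fault at $t-1$ or $t$. Let $x\le p'$ be the largest site whose edge 5 has no fall mark at $t-1$ or $t$. Then $X_x(t)\ge5$, and the bounds $4,\dots,4,5$ on the sites $0,\dots,x$ are stable at step $t$. So $z(t)\ge x$. When this rule is iterated, each fall mark on an edge 5 costs at most two sites.

We maintain a nonincreasing lower bound on $\bar z$, starting from $p$. Call a step *exposed* if it comes at most $2H$ steps after the start of the interval, or after a nearby fall mark of class greater than $u$. After each burst we lower the bound by $5m^5$, as Lemma 3 permits. At other exposed steps outside bursts we use the one-step rule.

At an unexposed step we leave the bound unchanged. This is valid because the preceding $H$ steps are outside all nearby bursts and contain a lull, so Lemma 2(a,d) and part (a) apply.

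By (R2), the exposed steps are covered by at most $m_e$ intervals of length $2H+1$. Each interval, extended by one step, has fewer than $m_e$ fall marks of class at least 3. The total loss is therefore at most $2m_e^2$, plus $5m^6$ if $e$ is solid. This is less than $D_e/8$. ∎

### 4.3. Advance of a wall.

We define three increasing events. Each depends only on the nearby marks and on the fixed pair $(L,R)$.

**Pushes.** Let $x$ be a site of zone $e$, with $c,k,u$ as in (5). Here $\phi_e(L,R)$ need not be true. The *source* is the display site of zone $R$ in block $i+1$. If $R=-17$ or the neighbor is missing, the source is the left end of that block.

A *push for $x$* is a run of $\tau_1^2$ steps without nearby fall marks of class at least 2. In its final $M^2$ steps we require in addition no nearby fall marks at all, and the following rise marks:

- on edge $8+2h$ of the source at the $h$-th of these steps, for $h=1,\dots,c$;
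- on edges $-4$ and $-1$ of $x$ at the $20M$-th and $21M$-th of these steps.

These are at most six rise marks, all of class at most $u$. By (M3) and the Harris inequality, a given run is a push with probability at least $\frac12\exp(-6n_u^8)$.

Suppose a push lies outside nearby bursts and $z\ge x-1$ at its first step. By the one-step rule the wall does not fall below $x-1$. Lemma 2 and (6) then bring all nearby sites to $-9$. They also bring to 9 the sites of block $i$ up to $x-1$, and the sites of block $i+1$ up to the source.

In the final steps the source rises to $9+2c$, and the sites to its left in block $i+1$ follow. The sites of block $i$ to the right of $x$ then climb to $c-9$. Now $U$ and $V$ hold at $x$, and the two rise marks let it climb to 9. Thus at the end of the push the sites $0,\dots,x$ are at least 9, and block $i-1$ is at least $-9$.

**Sweeps.** Let $\phi_e(L,R)$ be true. A *sweep for $e$* is a run of $\tau_u^2$ steps without nearby fall marks of class greater than $u$. After its first $\tau_u$ steps it must contain disjoint pushes for all sites of zone $e$, in order from left to right.

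A given run is a sweep with probability at least $1/2$. Indeed, $102M\tau_u^2e^{-n_{u+1}}$ is small, and by (M2) any $\tau_u$ steps contain a prescribed push except with probability $\exp(-\sqrt{\tau_u})$.

All nearby bursts end within the first $\tau_u$ steps of a sweep. By Lemma 4(a), the gain from one push is kept until the next. So a sweep ends with $z\ge\mathrm{top}(e)$ in either of two situations:

- $\bar z\ge\mathrm{weak}(e)$ throughout the sweep;
- the sweep directly follows a push that brought the wall to the first site of zone $e$.

**Transfers.** Let $e'\in\{e+1,e+2\}$, with $\phi_e(L,R)$ and $\phi_{e'}(L,R)$ true. A *transfer from $e$ to $e'$* consists of three parts, without gaps:

1. a sweep for $e$, replaced by $\tau_3$ steps without nearby faults if $e=-17$;
2. pushes for the sites from $\mathrm{top}(e)+1$ to the first site of zone $e'$;
3. a sweep for $e'$.

If $\bar z\ge\mathrm{weak}(e)$ throughout a transfer, it ends with $z\ge\mathrm{top}(e')$.

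### 4.4. Marks of the simulated ladder.

Edge $e$ of site $i$ has **no fall mark** at step $t'$ if window $t'$ is regular for $e$ and the following hold for every $(L,R)$ with $\phi_e(L,R)$ true:

- any $\tau_u^3$ consecutive steps of the window contain a sweep for $e$;
- if $\phi_{e-1}(L,R)$ is also true, the window contains a transfer from $e-1$ to $e$.

An edge $e$ of finite class has a **rise mark** if the window begins with a transfer from $e-1$ to $e+1$, for every $(L,R)$ with $\phi_{e-1}$ and $\phi_{e+1}$ true. For $e=17$ this requirement is empty.

These are increasing events of the nearby marks in two windows. This gives (M1) and (M2).

To check (M3), consider first (R2). There are at most $\tau_j^5\le\exp(n_{j+1}/2)$ places for a nearby fall mark in $\tau_j^4$ steps. Among any $m_e$ marks, at least $m_e/(16\cdot34)$ are at mutual distance at least 4. Hence (R2) fails with probability at most

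$$2JW\exp(-n_2m_e/1088)\le e^{-2m_e},$$

where we used $\ln W\le n_{J+1}\le m_e$. For $e$ of finite class, (R3) fails with probability at most $204MWe^{-n_{2J+1}}\le e^{-2m_e}$, because $m_e\le n_{2J}$.

The other requirements ask for one success among many independent trials. For (R1) there are $\tau_j/4$ trials of probability at least $\exp(-n_j^8)$. For a sweep there are $\tau_u/2$ trials of probability at least $1/2$. For a transfer there are $\tau_J^2/8$ trials of probability at least $\exp(-7n_J^8)$. After a union bound, the total failure probability is at most $\exp(-\sqrt{\tau_1})\le e^{-2m}$. So a fall mark has probability at most $e^{-m_e}$.

A rise mark requires at most $D_e+3$ pushes and sweeps for each of at most $35^2$ pairs $(L,R)$. By the Harris inequality its probability is at least

$$\exp\big(-7\cdot35^2(D_e+3)\,n_J^8\big)\ge\exp(-m_e^8).$$

Since $(n_J)_j=n_{J+j}$, the new marks have quality $n_J$.

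It remains to compare the two lower processes. We show by induction on $t'$ that $\bar z_i\ge\mathrm{firm}(X'_i(t'))$ for all $i$ at the step before window $t'$. This holds for $t'=0$.

Put $y=Y'(t')$ and $(L,e,R)=(y_{i-1},y_i,y_{i+1})$. If $e>-17$, edge $e$ is good. Lemma 4(b) gives $\bar z_i\ge\mathrm{weak}(e)$ for the first $\tau_u^3$ steps. These steps contain a sweep, which returns the wall to $\mathrm{top}(e)$. Repeating the argument gives $\bar z_i\ge\mathrm{firm}(e)$ for the rest of the window.

The bound for block $i$ at step $t$ uses (6) for block $i-1$ at steps $\le t$, and for block $i+1$ at steps $<t$. Induction over the steps, and from left to right within each step, therefore establishes (6) together with these bounds.

Finally, suppose $y_i^+=e'>e$. Then edge $e'$ is good and the window contains a transfer from $e$ to $e'$. The wall reaches $\mathrm{top}(e')$. Lemma 4(b) and the sweeps for $e'$ then keep $\bar z_i\ge\mathrm{firm}(e')$ until the window ends. This completes the induction. ∎

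## 5. Derivation of memory time and its energy cost.

### 5.1. Proof of Theorem 1.

Fix a large $n$, depending only on $\eta$, and put $n^{(k)}=n^{10^{Jk}}$. Let $K\ge1$ be minimal with $\exp(n^{(K-1)})\ge2\lceil\ln T\rceil$.

Let $\mathcal L_K$ be a single site whose edges are all solid, with false conditions for $e\le0$ and true conditions for $e\ge1$. It is admissible and equals its mirror image. For $k<K$, let $\mathcal L_k$ be an $(n^{(k)},m^{(k)})$-expansion of $\mathcal L_{k+1}$. Take $m^{(k)}=(n^{(k)})_{3J+1}$, except that $m^{(K-1)}$ is raised to $2\lceil\ln T\rceil$ if that is larger. Edge 1 is solid at every site. Give zone 1 the length $n^{(k)}D_1$, and every other zone the length $D_e$.

Represent $\mathcal L_0$ by spines, using Proposition 2. The list of types and $\delta$ do not depend on $T$. By minimality, $n^{(K-1)}\le C(\ln\ln T)^C$. The number of spines is therefore at most

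$$C\,(n^{(K-1)})^C\,(m^{(K-1)})^7\le C'(\ln T)^8 .$$

Call a spine a *core* spine if it is central in the block of a site $x_0$ of $\mathcal L_0$, and each $x_k$ with $k<K$ lies in zone 1 of the block of a site $x_{k+1}$. The other spines form a fraction $O(\sum_k1/n^{(k)})=O(1/n)$.

Propositions 1 and 2 give marks of quality $n^{(k)}$ on every $\mathcal L_k$. Fix a core spine and a time $t\le T$, and let $t_k$ be the step of $\mathcal L_k$ that contains $t$. The site of $\mathcal L_K$ is still in state 17 at step $t_K$, except with probability $(T+1)\exp(-m^{(K-1)})\le1/n$.

If $x_{k+1}$ is at least 4 at step $t_{k+1}$, then by Proposition 1 the site $x_k$ is at least 4 at step $t_k$, unless $t_k$ lies in a burst of its block. With the parameters of level $k$, this exception has probability at most $34MH\exp(-(n^{(k)})_{2J+1})\le1/n^{(k)}$.

Summing over $k$ and using Proposition 2, we obtain $P^3(s_i(t)\ge2)\ge1-O(1/n)$. The same argument applies to the mirror images, in which the long zone is zone 0. It gives the second inequality in (3).

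For the infinite chain, let $T\to\infty$. In each finite chain take as origin a core spine whose distance from both ends tends to infinity. There are finitely many types, so along a subsequence the type at every position converges. At each fixed time, the law of a spine depends on distant types only through an event of vanishing probability. Hence (3) passes to the limit for every $t$.

In a cooperative system, the processes started from the largest and smallest configurations converge to stationary distributions (Liggett 1985). For $\eta<1/2$ these two distributions differ, by (3). ∎

### 5.2. Memory trace, capacity and random heterogeneity.

Take $\eta=1/200$, and call the finite chain of Theorem 1 a *unit*. Its end spines ignore their outer neighbors, so units placed side by side evolve independently.

Karbowski and Urban define the memory trace as $(\langle S\rangle-\langle S\rangle_{ss})/\mathrm{SD}(S)$, where $S$ is the mean spine state and $ss$ denotes the stationary state. Memory ends when the trace falls to 1. For $t\le T$ we have $\langle S\rangle\ge1.98$ under $P^3$ and $\langle S\rangle\le1.02$ under $P^0$. In a chain of ten units, $\mathrm{SD}(S)\le1.5/\sqrt{10}<0.48$. So for one of the two initial states, the trace exceeds 1 in absolute value until time $T$. With at most $N$ spines this gives a memory time

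$$T_M\ge\exp(\kappa N^{1/8})$$

for a constant $\kappa>0$ and all large $N$.

By Markov's inequality, a majority vote reads the bit of a unit with error probability at most $0.02$. Each unit thus retains more than half a nat. Let $I^*(N,T)$ be the largest value of $I(s(0);s(T))$ over cooperative four-state chains satisfying (1) and over initial distributions. For every sufficiently small fixed $\delta$, Theorems 1 and 2 give

$$\frac12\left\lfloor\frac{N}{C(\ln T)^8}\right\rfloor\le I^*(N,T)\le C'N\,\frac{\ln\ln T}{\ln T}.\tag{7}$$

Now choose the types on $\mathbb Z$ independently at random, giving each type in the list positive probability. With probability at least $\exp(-C(\ln t)^8)$, the origin is a core spine of a unit built for time $t\ge16$. By cooperativity, $P^3(s_0(t)\ge2)-P^0(s_0(t)\ge2)$ is never negative. Its average over the disorder is therefore at least $0.99\exp(-C(\ln t)^8)$, which decays more slowly than any stretched exponential.

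### 5.3. Energy cost.

Entropy production equals the change in Shannon entropy plus the mean sum, over all jumps, of the logarithm of the ratio of forward to backward rates. By (1), a four-state chain produces at most $N\ln4+3NT\ln(1/\delta)$ up to time $T$. A unit therefore keeps its bit with a mean entropy production rate $O((\ln T)^8)$.

Breaking detailed balance is necessary, by the standard canonical path argument (Sinclair 1992; Berger et al 2005). Suppose detailed balance holds for a distribution $\pi$. Join two configurations $\sigma,\sigma'$ by changing spines from left to right. Let $\zeta$ be an intermediate configuration and $\zeta'$ its complementary mixture of $\sigma$ and $\sigma'$.

Write $\pi(\zeta)/\pi(\sigma)$ and $\pi(\sigma')/\pi(\zeta')$ as products of rate ratios. Only the last factors differ, so $\pi(\sigma)\pi(\sigma')\le\delta^{-2}\pi(\zeta)\pi(\zeta')$. The spectral gap is therefore at least $\delta^3/N$. Since $\min\pi\ge(\delta/q)^N$, such a chain forgets in time $O(N^2)$.

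## 6. Derivation of the bound on stored information: proof of Theorem 2.

The proof counts sign changes between two coupled trajectories. This idea is classical for parabolic equations and cooperative tridiagonal systems (Matano 1982; Smillie 1984), and for the exclusion process (Liggett 1976).

Subtracting $\delta$ from every rate preserves (2). Dividing the remaining rates by $2q$ gives a transition kernel that stays put with probability at least $1/2$. By (2) this kernel is stochastically increasing in $(l,s,r)$, so its quantile maps are nondecreasing. Apply these maps at rate $2q$, and each constant map at rate $\delta$. This generates the chain from all initial states at once, with total clock rate at most $3q$ per spine. Let $\Phi$ be the resulting random map from time 0 to time $T$.

For two trajectories, delete the zeros from the sequence $s_i(t)-\tilde s_i(t)$. Let $\rho(t)$ be the number of maximal runs of equal sign. After a nondecreasing map is applied at $i$, the difference there is zero, or has a sign previously present at $i-1$, $i$ or $i+1$. Therefore $\rho(t)$ never increases.

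Suppose $\rho(t)\ge k$, where $1\le k\le N$. At least $k/2$ runs span intervals of at most $2N/k$ spines. Taking every third one gives at least $k/6$ intervals that remain disjoint when extended by one spine on each side.

Call such an interval *erased* if, during $[t,t+1]$, each of its spines has exactly one clock ring, that ring applies the constant map 0, and the adjacent spines have no rings. These events are independent. Each has probability at least $(\delta e^{-3q})^{2N/k+2}\ge e^{-C_1N/k}$, where $C_1=C_1(q,\delta)$.

The maps that erase an interval commute with all other maps in this unit of time, so we may apply them first. Each erasure thus lowers $\rho$ by at least one. On the event $\rho(t)\ge k$ we get

$$E\big[e^{\rho(t+1)}\mid\text{past}\big]\le e^{\rho(t)}\exp\!\big(-\tfrac1{10}k\,e^{-C_1N/k}\big).$$

Iterating,

$$P(\rho(T)\ge k)\le\exp\!\big(N-\tfrac1{10}\lfloor T\rfloor k\,e^{-C_1N/k}\big).$$

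Put $x=2C_1N/\ln T$ and $k=\lceil x\rceil$, so that $e^{-C_1N/k}\ge T^{-1/2}$. Let $T\ge T_0(q,\delta)$, and take a union bound over the $q^{2N}$ pairs of initial states. With probability at least $1-1/T$, every two configurations in the image of $\Phi$ differ by fewer than $k$ runs.

On this event, fix a level $j$ and consider the sets $\{i:\sigma_i\ge j\}$ for $\sigma$ in the image. They cannot induce all subsets of any $k$ positions, because the two alternating subsets would give $k$ runs. By Sauer's lemma (Sauer 1972), a family with this property has at most $\sum_{r<k}\binom Nr\le(eN/x)^x$ members.

A configuration is determined by its $q-1$ level sets. Since $\Phi$ is independent of $s(0)$,

$$I(s(0);s(T))\le I(s(0);s(T)\mid\Phi)\le E\ln|\mathrm{Im}\,\Phi|\le(q-1)\,x\ln\frac{eN}{x}+\frac{N\ln q}{T}.$$

This proves (4) for $T\ge T_0$. For smaller $T$, use $I\le N\ln q$ and enlarge the constant. ∎

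## 7. Summary and Discussion.

We considered chains of spines with ordered states, cooperative nearest-neighbor interactions, and time-independent rates in $[\delta,1]$. The conclusions are as follows.

(i) For small fixed $\delta$, a suitable static arrangement of finitely many four-state types keeps a bit forever on the infinite line. With $N$ spines it keeps a bit for a time $\exp(\kappa N^{1/8})$. The bit is written by saturating a segment and read from its mean spine size.

(ii) The power needed to keep a bit for time $T$ is at most polylogarithmic in $T$. Under detailed balance, memory lasts at most $O(N^2)$.

(iii) No chain in this class retains a fixed amount of information per spine for arbitrarily long times. By (7), for small $\delta$ and large $N$ the optimal number of spines per bit lies between constant multiples of $\ln T/\ln\ln T$ and $(\ln T)^8$. This is a rigorous counterpart of the tension between duration and amount of information that Karbowski and Urban (2024) observed numerically.

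Theorem 1 describes what this class of models can do in principle. The required $\delta$ is extremely small, the arrangement is hierarchical, and the rates are not those fitted to hippocampal data. We do not claim that real dendrites use this mechanism, or that the exponent 8 is sharp. The proof uses heterogeneity to mark the blocks, and it uses all four states in Appendix A. It does not decide whether three states suffice, or whether a cooperative chain of identical multi-state spines can have two stationary distributions.

## Appendix A: Realization of a ladder by four-state spines.

We prove Proposition 2. At this lowest level we can choose rates exactly and make the noise as small as we wish. The constants $C,C_0,\kappa$ below do not depend on $n$.

**Linear form of the conditions.** For a track site with channel $c$, put

$$g(L)=10^6[L\ge10-c]+10^3[L\ge4]+L,\qquad g'(R)=-g(-R).$$

Checking the three ranges of $L$ and the three ranges of $R$ gives

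$$\begin{aligned}V&\iff g+g'>-500,\\ V\wedge[L\ge3]&\iff g+10^{-2}g'>2.5,\\ V\wedge[L\ge j]&\iff g+10^{-4}g'>g(j)-\tfrac12\qquad(4\le j\le9-c),\end{aligned}$$

with no cases of equality. For $j\ge10-c$, the condition $V\wedge[L\ge j]$ is just $[L\ge j]$. Every other condition of an expansion is a mirror image of one of these, a threshold on one neighbor, or a constant. At end sites we may use any $c$ in $g$. After rescaling, every condition therefore has the form

$$Ag(L)+Bg'(R)>\theta,\qquad A,B\ge0,\qquad |Ag(L)+Bg'(R)-\theta|\ge2.$$

At the ends of the ladder we absorb the boundary value into $\theta$.

**The chain.** Represent each site by a track of spines, with zones, display spines, and the positions top, firm and weak as in Section 3.3. Here $D_e=\nu_e^7$, where $\nu_e=n_j$ for class $j\le J$ and $\nu_e=n_{2J+1}$ for solid edges. Zone 1 has length $nD_1$ and is the central part. Every other zone has length $D_e$. Put $M_0=35nD_1$.

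Place one *junction* spine between consecutive tracks and at both ends. Junctions are alternately *high* and *low*. Number each track starting from its high junction, which counts as spine 0. Consecutive tracks thus have opposite orientations.

Call the states 2, 3 high and the states 0, 1 low. Each of the following nondecreasing maps has its own Poisson clock.

1. Across each bond, in each direction, a spine moves $2\to3$ if its neighbor is 3, and $3\to2$ if its neighbor is not. Both rates are $\Lambda\gamma^+$. It moves $1\to0$ if its neighbor is 0, and $0\to1$ if its neighbor is not. Both rates are $\Lambda\gamma^-$. The *conductances* $\gamma^\pm$ depend on the bond.
2. High junctions are set to 3, and low junctions to 0, at rate $\Lambda\lambda$.
3. Track spine $x$ applies $s\mapsto\max(s,2)$ at rate $\alpha_x$ if spine $x-1$ is high, and at an additional rate $\alpha'_x$ if that spine is 3. It applies $s\mapsto\min(s,1)$ at rate $\beta_x$ if spine $x+1$ is low, and at an additional rate $\beta'_x$ if that spine is 0.
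4. Each constant map is applied at each spine at a small rate. We call these clocks *noise*.

**The limit $\Lambda\to\infty$.** Ignore noise, and suppose each track consists of $z$ high spines followed by low spines. We use the averaging theorem for finite Markov chains (Yin and Zhang 1998). For a generator $\Lambda Q_1+Q_0$, the recurrent class of $Q_1$ occupied by the chain converges in law, as a process, to a Markov chain. Its rates are those of $Q_0$, averaged over the stationary distributions of the classes.

With the walls fixed, moves 1 and 2 form a voter model on each high stretch. The stationary probability of state 3 solves Kirchhoff's equations. The potential is 0 at the two bounding low spines, and a conductance $\lambda$ joins the junction to potential 1.

Let $\Gamma(z)$ be the series conductance of the $\gamma^+$ from spine 0 to spine $z+1$. Let $\Gamma^*$ be the corresponding quantity on the other side of the junction, or 0 if there is no track there. Spine $z$ is then in state 3 with probability

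$$\frac{\Gamma(z)}{\gamma^+_{z,z+1}}\cdot\frac{\lambda}{\lambda+\Gamma(z)+\Gamma^*}.$$

Suppose the neighbor across the high junction is the left one; the other case is symmetric. Say that a track *displays* $y$ if $y+17$ of its display spines are high. In the neighboring track, put suitable resistances on the first bond and on the bonds just after the display spines, and negligible resistances elsewhere. This makes $\Gamma^*$ arbitrarily close to $\max g+1-g(L)$ whenever that track displays $L$.

With $A,B,\theta$ taken from the zone of spine $z+1$, set $\alpha'_{z+1}=A\lambda\gamma^+_{z,z+1}/\Gamma(z)$. The averaged rate of $z\to z+1$ is

$$\alpha_{z+1}+\frac{A\lambda^2}{\lambda+\Gamma(z)+\Gamma^*}=\alpha_{z+1}+A\big(\lambda-\Gamma(z)-\Gamma^*\big)+O(1/\lambda).$$

Make the mirror choice of $\gamma^-$ and $\beta'$, with the other neighbor's conductance close to $g'(R)-\min g'+1$. For a large constant $\lambda$ we can then choose $\alpha_{z+1},\beta_{z+1}\ge1$ so that the rate of $z\to z+1$ minus the rate of $z+1\to z$ is within 1 of $Ag(L)+Bg'(R)-\theta$.

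If the neighbors display fixed values $L,R$, the limiting wall is thus a birth–death chain with rates in $[1,C_0]$. Across each bond of zone $e$, the ratio of its rates is at least $1+1/C_0$ in favor of moving up if $\phi_e(L,R)$ is true. It favors moving down by the same factor otherwise.

**The marks.** A step lasts $M_0^2$ units of time. For each site $i$, step and triple $(L,e,R)$, define a comparison process on the tracks $i-1,i,i+1$ and their junctions, driven by the same clocks. Spines outside are held at 0, and noise is omitted. Move 3 is allowed only in track $i$, beyond $\mathrm{weak}(e)$. Initially the three walls are at $\mathrm{weak}(L)$, $\mathrm{firm}(e)$ and $\mathrm{weak}(R)$. High track spines start in state 2, and all other spines in state 0.

Let $\mathrm{Hold}(e)$ be the event that the middle wall stays above $\mathrm{weak}(e)$ and ends at or above $\mathrm{firm}(e)$. Let $\mathrm{Move}(e,e')$ be the event that it ends at or above $\mathrm{firm}(e')$.

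Edge $e$ has no fall mark if no noise clock of these spines rings during the step, and the following hold for all $(L,R)$ with $\phi_e$ true: $\mathrm{Hold}(e)$ occurs, and so does $\mathrm{Move}(e-1,e)$ if $\phi_{e-1}$ is true. The edge has a rise mark if $\mathrm{Move}(e-1,e+1)$ occurs for all $(L,R)$ with $\phi_{e-1}$ and $\phi_{e+1}$ true.

These events increase with the upward clocks and decrease with the downward and noise clocks. So (M1) holds, and (M2) follows from their locality.

For (M3), consider first the limiting birth–death chain. Through zones with true conditions it reaches $\mathrm{top}(e)$ in expected time at most $CM_0$ from any starting point. It therefore does so within a third of a step, except with probability $e^{-\kappa M_0}$. By the gambler's ruin formula, an excursion descends $D_e/8$ spines in a true zone with probability at most $Ce^{-\kappa D_e}$. The expected number of excursions in a step is at most $CM_0^2$. Hence $\mathrm{Hold}(e)$ and $\mathrm{Move}(e-1,e)$ fail with probability at most $CM_0^2\exp(-\kappa\nu_e^7)$.

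For $\mathrm{Move}(e-1,e+1)$, let the wall reach $\mathrm{top}(e-1)$, make $D_e+1$ consecutive upward jumps, and continue to $\mathrm{top}(e+1)$ without returning to zone $e$. This shows that the event has probability at least $\exp(-C\nu_e^7)$.

For large $n$, a union bound and the Harris inequality over the pairs $(L,R)$ give (M3) with room to spare. Only finitely many comparison processes occur, whatever the ladder. We can therefore fix a large $\Lambda$, and then a small noise rate, so that (M3) holds for the actual marks.

**Comparison with the spines.** Suppose that at the start of step $t$ the first $\mathrm{firm}(X_i(t))$ spines of every track $i$ are high, and put $y=Y(t)$. As long as every track $i$ has its first $\mathrm{weak}(y_i)$ spines high, the true chain dominates the comparison process for $(y_{i-1},y_i,y_{i+1})$ wherever there is no noise.

If $y_i>-17$, there is no noise near track $i$, so its initial high segment can shrink by only one spine at a time. The event $\mathrm{Hold}(y_i)$ then prevents track $i$ from being the first to violate its bound. Hence all the bounds hold throughout the step. The Hold and Move events give the position $\mathrm{firm}(y_i^+)$ at the end of the step, which continues the induction. In particular, $y_i\ge4$ keeps the central part high.

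The construction is symmetric under reversal and $s\mapsto3-s$, except that the long zone becomes zone 0. The same proof therefore covers the mirror image. Finally, slow down time so that all rates are at most 1. The noise gives the lower bound in (1). ∎
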